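# Iteration complexity of trust region methods for inverse gravimetry: the exponent 2/3 and how to avoid it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type regularization methods are often expected to stop after $O(|\log\delta|)$ iterations at noise level $\delta$. We show that the ratio test prevents this in inverse gravimetry. We consider a star-shaped body in $\mathbb R^{d+1}$ with radial function in $H^s$, $s>3+d/2$, and an initial guess that is bounded in $H^s$ and close to it in $L^2$. The standard trust region method, with a positive acceptance threshold and bounded radii, is then a regularization in $H^\sigma$ for $\sigma<s-1$. It meets the discrepancy principle within $O(\delta^{-2/3}|\log\delta|^{4/3})$ iterations. The worst-case exponent $2/3$ cannot be lowered by any convergent method whose steps are independent of $\delta$ and give sufficient decrease relative to the Gauss–Newton model. This lower bound also holds for the test problem of Wang and Yuan. In contrast, if the ratio test is dropped and the trust region is a fixed ball with the solution well inside it, the iteration converges superlinearly in $L^2$ down to the optimal error $O(|\log\delta|^{-s})$. It reaches that error in $O(\log\log\log(1/\delta))$ steps.

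## 1. Introduction

Many inverse problems take the form

$$F(x)=y,\tag{1}$$

where $F:D(F)\subset X\to Y$ is a differentiable map between real Hilbert spaces and only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Two things matter about an iterative method for (1): whether its output tends to the solution $x^+$ as $\delta\to0$, and how many iterations it needs. We study both for the standard trust region method on a classical exponentially ill-posed problem.

Write $T_k=F'(x_k)$, $f_k=y^\delta-F(x_k)$ and $\rho_k=\|f_k\|$. The trial step $\xi_k$ solves

$$\min\ \tfrac12\|f_k-T_k\xi\|^2\qquad\text{s.t. }\|\xi\|_X\le\Delta_k.\tag{2}$$

With $\zeta_k=f_k-T_k\xi_k$, the predicted and actual reductions are

$$\mathrm{Pred}_k=\tfrac12(\rho_k^2-\|\zeta_k\|^2),\qquad \mathrm{Ared}_k=\tfrac12\big(\rho_k^2-\|y^\delta-F(x_k+\xi_k)\|^2\big).$$

The optimality conditions for (2) provide $\alpha_k\ge0$ such that

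$$T_k^*\zeta_k=\alpha_k\xi_k,\qquad \mathrm{Pred}_k=\tfrac12\|T_k\xi_k\|^2+\alpha_k\|\xi_k\|_X^2.\tag{3}$$

**Algorithm 1.1.** *(Standard trust region method)*

STEP 1. Choose $x_0$, $0<\Delta_0\le\bar\Delta$, $\tau>1$, $0<\tau_0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $k=0$.

STEP 2. If $\rho_k\le\tau\delta$, stop. Otherwise solve (2) and put $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, or $r_k=-\infty$ if $x_k+\xi_k\notin D(F)$.

STEP 3 (ratio test). If $r_k>\tau_0$, accept the step: $x_{k+1}=x_k+\xi_k$. Otherwise $x_{k+1}=x_k$.

STEP 4. Choose $\Delta_{k+1}\in[\tau_3\|\xi_k\|_X,\tau_4\Delta_k]$ if $r_k<\tau_2$, and $\Delta_{k+1}\in[\Delta_k,\min\{\tau_1\Delta_k,\bar\Delta\}]$ otherwise. Increase $k$ and return to STEP 2.

A *run* is a sequence generated by STEPS 2 and 3 with arbitrary radii $\Delta_k\in(0,\bar\Delta]$. We denote by $k(t)$ the first index with $\rho_k\le t$, and put $k(t)=\infty$ if there is none.

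Whether such a method regularizes was asked in [4, 6]. Wang and Yuan [17] treated the question under the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad \eta<1,\tag{4}$$

together with Hanke's $q$-condition

$$\|\zeta_k\|\ge q\rho_k,\qquad 0<q<1.\tag{5}$$

As Bellavia, Morini and Riccietti [1] point out, (5) is an assumption in [17]. They enforce it by restricting the radius. Under conditions stronger than (4), several inexact Newton methods are known to stop after $O(|\log\delta|)$ steps [10].

We impose neither (4) nor (5), and work with a concrete operator. Let $S$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$. Let $P_j$ be the projection onto spherical harmonics of degree $j$, and $\Pi_M=\sum_{j\le M}P_j$. We write $\|\cdot\|$ for the $L^2$ norm and $\|h\|_\sigma^2=\sum_j(1+j)^{2\sigma}\|P_jh\|^2$. Take $X=H^s(S)$, $Y=L^2(S)$ and $D(F)=\{x\in X:0<x<1\}$.

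A function $x\in D(F)$ describes the body $D_x=\{r\omega:\omega\in S,\ 0\le r<x(\omega)\}$. Let $U$ solve $-\Delta U=\chi_{D_x}$ in the unit ball, with $U=0$ on $S$. The data are

$$F(x)=-\partial_rU|_S=\sum_{j\ge0}\frac{P_j(x^{j+d+1})}{j+d+1}.\tag{6}$$

They are equivalent to the exterior gravity field of $D_x$. This is the inverse potential problem of Hettlich and Rundell [7]. Hohage [8] derived logarithmic rates for a regularized Gauss–Newton method under abstract nonlinearity conditions, and tested them on this problem.

Our worst-case lower bound also covers the test problem of [16, 17], in which $d=1$, $X=H^s(0,1)$, $Y=L^2(0,1)$, $H>0$ and

$$F(x)(\eta)=\int_0^1G(\eta,\omega,x(\omega))\,d\omega,\qquad G(\eta,\omega,z)=\ln\frac{(\eta-\omega)^2+H^2}{(\eta-\omega)^2+(z-H)^2}.\tag{7}$$

Unless (7) is mentioned, $F$ is the operator (6).

**Assumption 1.2.** *We have $s>3+d/2$, $\|x^+\|_s\le R$, $\|x_0\|_s\le R$ and $2b\le x^+\le1-2b$, where $R,b>0$ are arbitrary. Moreover $\|x_0-x^+\|\le\varepsilon$ and $\delta\le\varepsilon$. Here $\varepsilon>0$ is sufficiently small in terms of $d,s,b,R$ and the parameters of the method other than $\Delta_0$.*

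Constants $C,c>0$ depend on the same quantities as $\varepsilon$, unless stated otherwise. Our results are the following.

1. Under assumption 1.2, algorithm 1.1 is a regularization in $H^\sigma$, $\sigma<s-1$, and stops within $O(\delta^{-2/3}|\log\delta|^{4/3})$ iterations (theorem 3.2).
2. Up to logarithms, this bound cannot be improved uniformly on any Sobolev ball, whatever the radius rule. For both (6) and (7), the same obstruction applies to convergent dogleg, truncated conjugate gradient and line search variants whose steps do not depend on $\delta$ (theorem 4.3).
3. Under assumption 1.2, with exact data and a smooth initial guess, every run obeying (5) has exponent at least $2/3$ for *every* solution that is not infinitely differentiable (theorem 4.4).
4. Under assumption 1.2, the iteration with a fixed, sufficiently large trust region and no ratio test needs only $O(\log\log\log(1/\delta))$ steps to reach the optimal accuracy (theorem 5.2).

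The exponent has a simple origin. The volume of $D_x$ is one of the data and is a strictly convex function of $x$. Consequently, $K$ steps that pass the ratio test at residual level $t$ can move the iterate by at most $CK^{3/4}t^{1/2}$ in $L^2$. The distance still to be covered may be as large as a negative power of $|\log t|$. This forces $K\approx t^{-2/3}$.

Slow progress of residual-monotone methods along curved valleys is a familiar observation [2, 15]. We know of no earlier determination of its cost for an ill-posed problem. Among our tools, the frequency function is due to Agmon and Almgren (see [5]). Lemma 2.3 is an approximate form of the range invariance used in [3, 11]. Logarithmic stability in gravimetry is classical [9], and lemma 4.1(b) is an instability statement in the spirit of [13]. The iteration of section 5 is a constrained Gauss–Newton method of the kind considered in [12, 16], and its analysis resembles a Nash–Moser argument [14].

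Section 2 contains the estimates for the operator. Sections 3 and 4 prove the upper and lower bounds, section 5 treats the fast iteration, and section 6 concludes.

## 2. Properties of the gravimetry operator

Let $u_w(r\omega)=\sum_jr^jP_jw(\omega)$ be the harmonic extension of $w\in Y$. Then

$$\langle w,F(x)\rangle=\int_{D_x}u_w,\qquad \langle w,F'(x)h\rangle=\int_Sgh,\qquad g(\omega)=x(\omega)^du_w(x(\omega)\omega).$$

In particular $F'(x)^*w=\sum_j(1+j)^{-2s}P_jg$.

Put $Q(x,h)=F(x+h)-F(x)-F'(x)h$. Since $\langle1,F(x)\rangle=\int_Sx^{d+1}/(d+1)$, Taylor's formula gives

$$\langle1,Q(x,h)\rangle\ge c\|h\|^2\qquad\text{if }x,x+h\in D(F),\ x\ge b.\tag{8}$$

If $x$ and $x+h$ take values in $(0,1-b]$, smoothness of the Poisson kernel gives

$$\|F'(x)h\|\le C\|h\|,\qquad\|Q(x,h)\|\le C\|h\|^2.\tag{9}$$

Let $\mathcal X$ consist of all $x\in X$ with $b\le x\le1-b$ and $\|x\|_{C^2}\le1+\sup_{\|z\|_s\le R}\|z\|_{C^2}$. In this section $x\in\mathcal X$ and $T=F'(x)$. The constants in lemmas 2.1–2.4 do not depend on $\|x\|_s$.

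Put $\bar r=1-b/2$ and $\phi(r\omega)=(r-x(\omega))/(\bar r-x(\omega))$. The surfaces $\Gamma_t=\{\phi=t\}$, $0\le t\le1$, lead from $\partial D_x$ to the sphere of radius $\bar r$. We consider two cases.

- $(+)$ The function $u$ is harmonic in the unit ball, and $\Omega_t$ is the interior of $\Gamma_t$.
- $(-)$ The function $u\in H^1$ is harmonic between $\Gamma_0$ and $S$ and vanishes on $S$, and $\Omega_t$ is the region between $\Gamma_t$ and $S$.

Define

$$I(t)=\int_{\Gamma_t}u^2|\nabla\phi|,\qquad\mathcal E(t)=\int_{\Omega_t}|\nabla u|^2,\qquad\nu=\mathcal E/I.$$

The functions $I$ and $\mathcal E$ are continuous on $[0,1]$.

**Lemma 2.1.** *In case $(\pm)$, for $0<t<1$ and as long as $I>0$,*

$$|(\log I)'\mp2\nu|\le C,\qquad\pm\nu'\ge-C\nu.$$

**Proof.** Let $\partial_n$ be the derivative along $\nabla\phi/|\nabla\phi|$. Green's formula gives $\mathcal E=\pm\int_{\Gamma_t}u\,\partial_nu$. By the divergence theorem and the coarea formula,

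$$I'=\int_{\Gamma_t}\frac{\operatorname{div}(u^2\nabla\phi)}{|\nabla\phi|}=\pm2\mathcal E+O(I),\qquad\pm\mathcal E'=\int_{\Gamma_t}\frac{|\nabla u|^2}{|\nabla\phi|}.$$

Let $Z=\chi\nabla\phi/|\nabla\phi|^2$, where $\chi$ is a radial cutoff equal to one on $[b,\bar r]$ and supported in $(b/2,1)$. Then $\|Z\|_{C^1}\le C$. Since $u$ is harmonic, the divergence of $|\nabla u|^2Z-2(Z\cdot\nabla u)\nabla u$ is $O(|\nabla u|^2)$. Integrating it over $\Omega_t$ and using the Cauchy–Schwarz inequality, we obtain

$$\pm\mathcal E'=2\int_{\Gamma_t}\frac{(\partial_nu)^2}{|\nabla\phi|}+O(\mathcal E)\ge\frac{2\mathcal E^2}{I}-C\mathcal E.$$

The quotient rule finishes the proof. □

The next lemma is a Bernstein inequality: up to an exponentially small error, $u_w$ behaves near $D_x$ like a polynomial of degree $M$.

**Lemma 2.2.** *There are constants $\Lambda$ and $M_*$ with the following property. For $M\ge M_*$ and $w\in Y$, put $\mu=\|\Pi_{\Lambda M}g\|+e^{-2M}\|w\|$. Then $\|g\|\le C\mu$, and for each integer $i\ge0$,*

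$$|\nabla^iu_w(r\omega)|\le C_iM^{i+d/2}\mu\qquad\text{if }r\le x(\omega)+1/M.\tag{10}$$

**Proof.** Let $w\neq0$. We use case $(+)$ with $u=u_w$; here $I>0$ by the maximum principle. Put $m^2=I(0)+e^{-4M}\|w\|^2$. Then $I(0)$ is comparable to $\|g\|^2$, and $I(1)\le Ce^{4M}m^2$.

By lemma 2.1, for $t\le1/2$,

$$\nu(t)\le C\int_0^1\nu\le C\big(\log(I(1)/I(0))+C\big).$$

Integration gives $I(t)\le CI(0)^{1-C't}I(1)^{C't}$ for small $t$, with some constant $C'$. Hence

$$I(t)\le Cm^2\qquad\text{for }0\le t\le t_M:=8/(bM).$$

The integral of $u^2$ over the layer $0<\phi<t_M$ is therefore at most $Cm^2/M$. The mean value property on balls of radius $c/M$ gives $|u|\le CM^{d/2}m$ on $\Gamma_{t_M/2}$, and thus inside it. That surface lies at radial distance at least $2/M$ from $\Gamma_0$. Interior derivative estimates now give (10) with $m$ in place of $\mu$.

It remains to show $m\le C\mu$. Since $\mathcal E$ increases,

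$$2t_M\mathcal E(0)\le\int_0^{t_M}(I'+CI)\le Cm^2.$$

The trace theorem yields $\|g\|_{1/2}^2\le C(\mathcal E(0)+I(0))\le CMm^2$. Consequently

$$I(0)^{1/2}\le C\|\Pi_{\Lambda M}g\|+C\Lambda^{-1/2}m.$$

For large $\Lambda$ the last term is at most $m/2$ and can be absorbed. □

From the formula for the adjoint we also have

$$\|T^*w\|_{2s}=\|g\|\le C\mu,\qquad\mu\le CM^{2s}\|T^*w\|+e^{-2M}\|w\|.\tag{11}$$

We enlarge $M_*$ below when necessary.

**Lemma 2.3.** *If $M\ge M_*$, $h\in X$ and $\|h\|_\infty\le1/M$, then $Q(x,h)=Tv+\varrho$, where*

$$\|v\|+M^{-s}\|v\|_s\le CM^{1+d/2}\|h\|^2,\qquad\|\varrho\|\le e^{-M}\|h\|^2.$$

**Proof.** For $w\in Y$, (10) gives

$$|\langle w,Q(x,h)\rangle|=\Big|\int_S\int_x^{x+h}\big(r^du_w(r\omega)-x^du_w(x\omega)\big)\,dr\,d\omega\Big|\le B\mu,$$

where $B=CM^{1+d/2}\|h\|^2$. As a function of $w$, the right-hand side is the support function of the closed convex set

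$$\{Tv+\varrho:\ v=\Pi_{\Lambda M}v,\ \|v\|\le B,\ \|\varrho\|\le Be^{-2M}\}.$$

Hence $Q(x,h)$ belongs to this set, and the stated bounds follow. □

**Lemma 2.4.** *The operator $T$ is injective, and for $h\in X$ and $M\ge1$,*

$$\|h\|\le CM^{-s}\|h\|_s+e^{M/2}\|Th\|.$$

**Proof.** Let $h\ne0$ and $\ell=\|h\|_{-1/2}^2/\|h\|^2\le1$. Interpolation gives $\|h\|\le\ell^s\|h\|_s$. It suffices to prove

$$\|Th\|\ge e^{-C/\ell}\|h\|,\tag{12}$$

because we may then distinguish the cases $C/\ell\le M/2$ and $C/\ell>M/2$.

Define $u\in H_0^1$ of the unit ball by

$$\int\nabla u\cdot\nabla\varphi=\int_S\varphi(x\omega)\,x^dh\,d\omega\qquad(\varphi\in H_0^1).$$

Then $u$ falls under case $(-)$, and $-\partial_ru|_S=Th$. Put $W=\int|\nabla u|^2$. Traces on $\Gamma_0$ of order $1/2$ have uniformly bounded extensions to $H_0^1$, and multiplication by $x^{-d}$ is bounded on $H^{1/2}$. Hence $W\ge c\|h\|_{-1/2}^2=c\ell\|h\|^2$. Taking $\varphi=u$ gives $W\le CI(0)^{1/2}\|h\|$. It follows that

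$$I(0)\ge c\ell^2\|h\|^2,\qquad\nu(0)\le\frac W{I(0)}\le\frac{C\|h\|^2}{W}\le\frac C\ell.$$

By lemma 2.1, $\nu\le C/\ell$ on $[0,1]$ and $I(1)\ge e^{-C/\ell}\|h\|^2$.

In the shell $1-b<r<1$, separation of variables gives

$$P_ju(r\,\cdot)=\frac{r^{1-d-j}-r^j}{2j+d-1}P_jTh,$$

with the factor $-\log r$ when $d=1$ and $j=0$. Also $\|P_jTh\|=\|P_j(x^{j+d}h)\|\le(1-b)^j\|h\|$. Splitting the series at degree $J$, we find

$$I(1)^{1/2}\le C\bar r^{-J}\|Th\|+C\big((1-b)/\bar r\big)^J\|h\|.$$

Choosing $J$ as a large multiple of $1/\ell$ proves (12). □

The last two lemmas show that an accurate solution of the linearized equation is close to the true error.

**Lemma 2.5.** *Let $h=x^+-x$, $M\ge M_*$ and $E\ge1$. Suppose that $\|h\|_\infty\le1/M$, $\|h\|_s\le E$, $\|\xi\|_s\le E$ and $\|y-F(x)-T\xi\|\le4e^{-M}$. Then*

$$\|h-\xi\|\le C_*\big(EM^{-s}+M^{1+d/2}\|h\|^2\big).\tag{13}$$

**Proof.** With $v$ from lemma 2.3, we have $\|T(h+v-\xi)\|\le5e^{-M}$. Apply lemma 2.4 to $h+v-\xi$ and use the bounds for $v$. □

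Fix $\sigma_0\in(2+d/2,s-1)$ and a small constant $c_0>0$. We say that $x=x^+-h$ is *$E$-close* if

$$E\ge1,\qquad\|h\|_s\le E,\qquad E^{\sigma_0/s}\|h\|^{1-\sigma_0/s}\le c_0.$$

In that case $\|h\|_{\sigma_0}\le c_0$, so $x\in\mathcal X$ and $3b/2\le x\le1-3b/2$. For $h\neq0$ put $M_h=(4C_*E/\|h\|)^{1/s}$. The interpolation inequality $\|h\|_\infty\le C\|h\|_s^{d/2s}\|h\|^{1-d/2s}$ shows that, for small $c_0$,

$$M_h\ge M_*,\qquad\|h\|_\infty\le1/M_h,\qquad C_*M_h^{1+d/2}\|h\|<1/4.\tag{14}$$

For $M=M_h$ the right-hand side of (13) is then less than $\|h\|/2$. This proves the following.

**Corollary 2.6.** *If $x\ne x^+$ is $E$-close, $\|\xi\|_s\le E$ and $\|\xi\|\le\|h\|/2$, then*

$$\|y-F(x)-T\xi\|>4e^{-M_h}.$$

*In particular, if $x$ is $E$-close and $\|y-F(x)\|\le2e^{-N}$ with $N>0$, then $\|h\|\le4C_*EN^{-s}$.*

## 3. Regularity and complexity for inexact data

Fix $1/\tau<q'<q<1$. If $\delta=0$, then $\tau$ plays no role and $q\in(0,1)$ is arbitrary. We call an accepted step *regular* if it satisfies (5), and *irregular* otherwise. This distinction is used only in the analysis. Put

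$$h_k=x^+-x_k,\qquad N_k=-\log\max\{\rho_k,\tau\delta\},\qquad\theta_k=1-\rho_{k+1}^2/\rho_k^2.$$

The numbers $N_k$ are nondecreasing, and $N_0$ is large when $\varepsilon$ is small. If $x_k$ is not the last iterate, then $\theta_j\le2\log(\rho_j/\rho_{j+1})$ for $j<k$, so

$$\sum_{j\le k}\theta_j\le3N_k.\tag{15}$$

**Proposition 3.1.** *Under assumption 1.2, there is a constant $C_1$ such that every run has the following properties. If $N_k=\infty$, then $x_k=x^+$. Otherwise, with $E_k=C_1N_k$,*

$$x_k\text{ is }E_k\text{-close},\qquad\|h_k\|\le4C_*E_kN_k^{-s}.\tag{16}$$

*If $x_k$ is not the last iterate, then*

$$\mathrm{Pred}_k\ge c\rho_k^2\Delta_k/N_k.\tag{17}$$

*Regular steps have the form $\xi_k=T_k^*w_k$, and $a_k=\rho_k\|w_k\|$ satisfies*

$$\|\xi_k\|_s^2\le Ca_k\theta_k,\qquad\sum_{j\le k,\ j\text{ regular}}a_j\le CN_k^2.\tag{18}$$

**Proof.** We first fix $C_1$, as specified below, and then take $\varepsilon$ small. Since $\sigma_0<s-1$, the bounds $\|h\|_s\le C_1N$ and $\|h\|\le CC_1N^{1-s}$ imply $C_1N$-closeness for large $N$. The initial guess is $(2R+1)$-close, so corollary 2.6 gives (16) for $k=0$.

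Assume (16) up to an index $k$ at which the run does not stop. Then $\|h_k\|_\infty\le1/N_k$, and lemma 2.3 with $M=N_k$ gives

$$f_k=T_k(h_k+v_k)+\varrho_k,\tag{19}$$

where

$$\|v_k\|_s\le CC_1^2N_k^{3+d/2-s}\le1,\qquad\|\varrho_k\|\le\delta+\rho_k\|h_k\|^2\le q'\rho_k.$$

We may assume $E_k\ge\bar\Delta$. The vector $\Delta_k(h_k+v_k)/(E_k+1)$ is feasible in (2), and convexity of the model gives (17).

Suppose the step is regular. Then $\alpha_k>0$, since by (19) an unconstrained minimizer would have $\|\zeta_k\|\le q'\rho_k$. Put $w_k=\zeta_k/\alpha_k$. By (3), (5) and (19),

$$\langle\xi_k,h_k+v_k-\xi_k\rangle_s=\langle w_k,\zeta_k-\varrho_k\rangle\ge(q-q')a_k.\tag{20}$$

The ratio test gives

$$\|\xi_k\|_s^2\le\frac{\mathrm{Pred}_k}{\alpha_k}\le\frac{a_k\theta_k}{2q\tau_0}.$$

Using (20) and Young's inequality, we obtain

$$\|h_{k+1}\|_s^2\le\|h_k\|_s^2-2(q-q')a_k+2\|\xi_k\|_s\le\|h_k\|_s^2-(q-q')a_k+C\theta_k.\tag{21}$$

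If the step is irregular, the ratio test gives

$$\theta_k\ge\tau_0(1-q^2),\qquad\text{and hence}\qquad\|\xi_k\|_s\le\bar\Delta\le C\theta_k.\tag{22}$$

In every iteration, therefore, $(1+\|h_k\|_s^2)^{1/2}$ grows by at most $C\theta_k$, with $C$ independent of $C_1$. By (15), $\|h_{k+1}\|_s\le E_k$ if $C_1$ was fixed large enough.

For an accepted step, $Q(x_k,\xi_k)=\zeta_k-f_{k+1}$ has norm at most $2\rho_k$. So (8) gives

$$\|\xi_k\|\le C\rho_k^{1/2}.\tag{23}$$

Thus $\|h_{k+1}\|\le CE_kN_k^{-s}$, and $x_{k+1}$ is $E_k$-close. Corollary 2.6 now gives (16) at $k+1$, or $x_{k+1}=x^+$ if $N_{k+1}=\infty$.

Finally, an irregular step $j\le k$ increases $\|h_j\|_s^2$ by at most $CN_k\theta_j$. Summing this and (21), and using (15), proves the second bound in (18). □

**Theorem 3.2.** *Under assumption 1.2, algorithm 1.1 satisfies*

$$k(t)\le C't^{-2/3}|\log t|^{4/3}\qquad(0<t\le1/2,\ t\ge\tau\delta),\tag{24}$$

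*where $C'$ may also depend on $\Delta_0$. For $\delta>0$ it stops at $k_*=k(\tau\delta)$, and*

$$\|x_{k_*}-x^+\|_\sigma\le C|\log\delta|^{-(s-1-\sigma)}\qquad(0\le\sigma<s-1).$$

*For $\delta=0$ the iterates converge to $x^+$ in these norms.*

**Proof.** Call an iteration successful if $r_k\ge\tau_2$. We claim that, for a small constant $c_1$, this holds whenever

$$\|\xi_k\|_s\le c_1\rho_k^{2/3}N_k^{-1/3}.\tag{25}$$

Drop the index $k$. Under (25), the trial point takes values in $[b,1-b]$ and $\|\xi\|_\infty\le1/N$. With $Q=Q(x,\xi)$,

$$\mathrm{Pred}-\mathrm{Ared}=-\langle\zeta,Q\rangle+\tfrac12\|Q\|^2.$$

Write $Q=Tv+\varrho$ by lemma 2.3 with $M=N$. By (3) and (17),

$$|\langle\zeta,Q\rangle|\le\alpha\|\xi\|_s\|v\|_s+\rho^2\|\xi\|^2\le CN^{s+1+d/2}\|\xi\|_s\,\mathrm{Pred}.$$

By (9) and (17),

$$\|Q\|^2\le C\|\xi\|_s^4\le CN\rho^{-2}\|\xi\|_s^3\,\mathrm{Pred}\le Cc_1^3\,\mathrm{Pred}.$$

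For small $c_1$ and $\varepsilon$, the sum is below $(1-\tau_2)\mathrm{Pred}$. This proves the claim.

The radius is thus reduced only when (25) fails. Since $\rho_k^{2/3}N_k^{-1/3}$ is nonincreasing, STEP 4 gives

$$\Delta_k\ge c'\rho_k^{2/3}N_k^{-1/3},\qquad c'=\min\{\Delta_0,\tau_3c_1\}.$$

By (17), each successful iteration has $\theta_k\ge cc'\rho_k^{2/3}N_k^{-4/3}$. The sum of the $\theta_k$ over any dyadic range of residuals is at most $1+2\log2$. Summing over these ranges, we find that at most $C't^{-2/3}|\log t|^{4/3}$ successful iterations precede $k(t)$.

If $k<k(t)$ and $n$ of the first $k$ iterations are successful, then

$$c't\le\Delta_k\le\bar\Delta\,\tau_1^{\,n}\tau_4^{\,k-n}.$$

Hence $k\le C'(n+|\log t|)$, which proves (24). The error bounds follow from (16) by interpolation. □

## 4. Lower bounds for exact data

In this section $y^\delta=y$. Exact data are admissible at every noise level. For a method whose steps do not depend on $\delta$, a lower bound for $k(\tau\delta)$ is therefore a lower bound for the discrepancy stopping index.

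We consider any sequence that satisfies, for some $\kappa>0$, the sufficient decrease condition

$$\|T_kp_k\|^2\le\kappa(\rho_k^2-\rho_{k+1}^2),\qquad p_k=x_{k+1}-x_k.\tag{26}$$

The ratio test implies (26) with $\kappa=1/\tau_0$ whenever the trial step satisfies $\langle T_k\xi,f_k-T_k\xi\rangle\ge0$. This inequality holds for solutions of (2), whichever norm defines the trust region. Its left-hand side is concave in $\xi$ and vanishes at minimizers of the model over subspaces, so it also holds for dogleg and truncated conjugate gradient steps. Armijo backtracking along any of these steps gives (26) as well.

For the operator (6), let $D_0=\{x\in D(F):x\ge b\}$, and fix $\bar x\in X$ with $2b<\bar x<1-2b$. For the operator (7), let $D_0=\{x\in X:z_-\le x\le z_+\}$, where $H\notin[z_-,z_+]$, and fix $\bar x\in X$ with $z_-<\bar x<z_+$ on $[0,1]$. Up to and including theorem 4.3 we need only $s>d/2$, and constants may depend on these choices and on $\kappa$.

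**Lemma 4.1.** *Let $F$ be (6) or (7).*

*(a) There is $\psi\in Y$ such that $\langle\psi,Q(x,h)\rangle\ge c\|h\|^2$ whenever $x,x+h\in D_0$.*

*(b) For every sufficiently small $\epsilon>0$ and every integer $m\ge1$, there is $h$ such that $\bar x\pm h\in D_0$ and*

$$\|h\|_s=\epsilon,\qquad\|h\|\ge c\epsilon m^{-s},\qquad\|F(\bar x+h)-F(\bar x-h)\|\le Ce^{-cm}.$$

*For (6), $h$ is a spherical polynomial of degree at most $m+1$.*

**Proof.** (a) For (6) this is (8). For (7) it suffices to find $\psi$ such that $\int_0^1\psi(\eta)\,\partial_z^2G(\eta,\omega,z)\,d\eta$ is positive on the rectangle $[0,1]\times[z_-,z_+]$.

If there is no such $\psi$, the Hahn–Banach theorem gives a probability measure $\mathfrak m$ on the rectangle with $\int\partial_z^2G(\eta,\cdot)\,d\mathfrak m=0$ for $0<\eta<1$. By analyticity this holds for all real $\eta$. However,

$$\eta^2\partial_z^2G=2\eta^2\,\frac{(z-H)^2-(\eta-\omega)^2}{\big((z-H)^2+(\eta-\omega)^2\big)^2}\longrightarrow-2$$

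uniformly on the rectangle as $\eta\to\infty$. This is a contradiction.

(b) For (6), let $V$ be the range of $\Pi_{m+1}$ and let $\Pi=\Pi_m$. For (7), let $V$ be spanned by $m+1$ disjointly supported translates of a smooth bump scaled to width $1/(m+1)$, and let $\Pi$ project onto polynomials of degree less than $m$.

In both cases $\dim V>\operatorname{rank}\Pi$, and $\|h\|_s\le Cm^s\|h\|$ on $V$. Moreover $\|F(x)-\Pi F(x)\|\le Ce^{-cm}$ near $\bar x$. For (6) this follows from the series. For (7) it holds because $F(x)$ is holomorphic and uniformly bounded in a fixed neighbourhood of $[0,1]$.

By the Borsuk–Ulam theorem, the odd map $h\mapsto\Pi(F(\bar x+h)-F(\bar x-h))$ has a zero on the sphere $\{h\in V:\|h\|_s=\epsilon\}$. □

For these pairs, the Taylor remainder is at least $c\epsilon^2m^{-2s}$, while the data differ by at most $Ce^{-cm}$. Thus, for both operators, (4) fails in every ball around $\bar x$, whatever the constant.

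**Lemma 4.2.** *Let $x_k\in D_0$ satisfy (26), and let $\rho_l\le t$. Then for $K\ge1$,*

$$\sum_{k=l}^{l+K-1}\|p_k\|\le CK^{3/4}t^{1/2}.\tag{27}$$

*Consequently, for $t>0$ and $t_i=2^{-i}t$,*

$$\sum_{k\ge l}\|p_k\|\le C\sum_{i\ge0}k(t_{i+1})^{3/4}t_i^{1/2}.\tag{28}$$

**Proof.** We have $Q(x_k,p_k)=f_k-f_{k+1}-T_kp_k$. Pair this identity with $\psi$ and sum over $l\le k<l+K$. Lemma 4.1(a), the Cauchy–Schwarz inequality and (26) give

$$c\sum\|p_k\|^2\le\langle\psi,f_l-f_{l+K}\rangle+\|\psi\|\sum\|T_kp_k\|\le\|\psi\|\big(2+\sqrt{\kappa K}\big)t.$$

A second use of the Cauchy–Schwarz inequality proves (27). To obtain (28), apply (27) to the indices with $t_{i+1}<\rho_k\le t_i$, of which there are at most $k(t_{i+1})$. Steps with $\rho_k=0$ vanish by (27). □

In particular, if a sequence of this kind converges to $x^+$ and $k(t)=O(t^{-\beta})$ for some $\beta<2/3$, then its error is bounded by a power of its residual. The next two theorems exclude this.

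**Theorem 4.3.** *Let $F$ be (6) or (7), let $\lambda>4(s+1)/3$, and let $A,\kappa,\epsilon>0$. There are $x_0,x^+\in D_0$, within distance $\epsilon$ of $\bar x$ in $H^s$, with the following property. Every sequence in $D_0$ that starts at $x_0$, satisfies (26) for $y=F(x^+)$, and converges to $x^+$ in $L^2$ has*

$$k(t)>A\,t^{-2/3}|\log t|^{-\lambda}\qquad\text{for some }t\in(0,\epsilon).$$

**Proof.** We may take $\epsilon$ small. Let $x_0=\bar x-h$ and $x^+=\bar x+h$, with $h$ from lemma 4.1(b) and $m$ so large that $Ce^{-cm}<\epsilon$. If the conclusion fails, then (28) with $l=0$ and $t=Ce^{-cm}$ gives

$$c\epsilon m^{-s}\le\|x^+-x_0\|\le CA^{3/4}\sum_{i\ge0}(m+i)^{-3\lambda/4}\le C_\lambda A^{3/4}m^{1-3\lambda/4}.$$

Since $3\lambda/4-1>s$, this is impossible for large $m$. □

For (6) with $s>3+d/2$, these pairs satisfy assumption 1.2 when $\epsilon$ is small. Algorithm 1.1 then stays in $D_0$ and converges. Theorems 3.2 and 4.3 together show that **its worst-case exponent is exactly $2/3$**.

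The next result concerns a single fixed problem. It shows that slowness is the rule for methods that obey the $q$-condition.

**Theorem 4.4.** *Let $q\in(0,1)$, and let assumption 1.2 hold with $\delta=0$ and with $\varepsilon$ depending also on $q$. A run satisfies*

$$\limsup_{t\to0}\frac{\log k(t)}{\log(1/t)}\ge\frac23\tag{29}$$

*in each of the following cases.*

*(a) We have $x_0\in C^\infty(S)$ and $x^+\notin C^\infty(S)$, and all accepted steps satisfy (5).*

*(b) For some $c_2>0$ and $s'<2s$,*

$$\|h_0-\Pi_Mh_0\|\ge c_2M^{-s'}\qquad(M\ge1),\tag{30}$$

*and the accepted steps satisfy (5) as long as $\rho_k>t_*$. Here $t_*>0$ is a constant that depends also on $c_2$ and $s'$, but not on the run.*

**Proof.** Suppose (29) fails, so that $k(t)=O(t^{-\beta})$ for some $\beta\in(0,2/3)$. By (16), $x_k\to x^+$ in $L^2$. By (28),

$$\sum_{\rho_k\le t}\|p_k\|=O(t^\vartheta),\qquad\vartheta=\tfrac12-\tfrac34\beta>0.\tag{31}$$

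(a) For each accepted step, let $g_k$ and $\mu_k$ be the quantities of lemma 2.2 for $x_k$, $w_k$ and $M=N_k$. By (11),

$$\mu_k\le CN_k^{2s}\|\xi_k\|+\rho_ka_k.$$

Summing over dyadic ranges of residuals and using (18) and (31), we get $\sum_kN_k^B\mu_k<\infty$ for every $B$.

For each integer $i\ge0$, the chain rule, the Gagliardo–Nirenberg inequalities and (10) give

$$\|\xi_k\|_{i+2s}=\|g_k\|_i\le C_iN_k^{i+d/2}\mu_k(1+\|x_k\|_i).$$

Thus, if the iterates are bounded in $H^i$, they converge in $H^{i+2s}$. By induction on $i$, their limit $x^+$ is smooth. This is a contradiction.

(b) Let $x_k$ not be the last iterate. By (15) and (18), the regular steps $j\le k$ satisfy

$$\sum\|\xi_j\|\le CN_k^{3/2},\qquad\sum\|w_j\|\le CN_k^2/\rho_k.$$

Applying (11) to each of them with $M=N_k$, we see that their $H^{2s}$ norms sum to at most $CN_k^{2s+2}$.

We claim that, for small $t_*$, every irregular step satisfies

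$$\|\xi_k\|_{2s}\le\rho_k^{1/3}.\tag{32}$$

Assume this for the earlier irregular steps. By (22), their residuals decrease geometrically from at most $t_*$. Hence $\|x_k-x_0\|_{2s}\le CN_k^{2s+2}$, and (30) gives

$$\|h_k\|\ge c_2M^{-s'}-CM^{-2s}N_k^{2s+2}.$$

Taking for $M$ a sufficiently high power of $N_k$, we find a constant $B$ such that

$$\|h_k\|\ge N_k^{-B}\qquad\text{if }\rho_k\le t_*.\tag{33}$$

Now let step $k$ be irregular, so that $\rho_k\le t_*$. By (23) and (33), $\|\xi_k\|\le\|h_k\|/2$. Put $M=M_{h_k}$, with $E=E_k$. Then $M\le N_k^{B'}$ for a constant $B'$, and corollary 2.6 gives

$$\rho_k\ge\|\zeta_k\|>4e^{-M}.$$

By lemma 2.3 and (14), $f_k=T_k(h_k+v)+\varrho$ with $\|v\|_s\le CE_k$ and $\|\varrho\|\le e^{-M}$. It follows that $\alpha_k>0$. With $w_k=\zeta_k/\alpha_k$, the identity in (20) gives $3e^{-M}\|w_k\|\le CE_k^2$. By (11),

$$\|\xi_k\|_{2s}\le CN_k^{2sB'}\rho_k^{1/2}+CN_k^2\rho_k.$$

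This proves (32) for small $t_*$.

Thus (33) holds throughout the run, and every $x_k-x_0$ lies in $H^{2s}$. Since (30) implies $h_0\notin H^{2s}$, the run cannot reach $x^+$ in finitely many steps. But (31) gives $\|h_k\|=O(\rho_k^\vartheta)$, which contradicts (33). □

Part (a) covers the Hilbert space version of the method in [1], and every run satisfying the hypothesis (5) made in [17]. Part (b) shows that a finite regularizing phase is enough to slow the method permanently. For example, (5) holds while $\rho_k>t_*$ if the radius is kept below $ct_*$ during that phase. No later choice of radii in $(0,\bar\Delta]$ can then lower the exponent.

## 5. Superlinear convergence without the ratio test

The obstruction in section 4 comes from (26). We now give up (26) and keep the centre of the trust region fixed. Each iteration still consists of one linear least squares problem on a ball.

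**Algorithm 5.1.** *(Fixed trust region)* Choose $x_0$ and $\Delta>0$. For $k=0,1,\dots$, let $x_{k+1}$ solve

$$\min\ \|y^\delta-F(x_k)-T_k(x-x_k)\|\qquad\text{s.t. }\|x-x_0\|_s\le\Delta.$$

**Theorem 5.2.** *Let assumption 1.2 hold, let $\|x^+-x_0\|_s\le\Delta/2$, and put*

$$\gamma=\frac{2s}{s+1+d/2}\in(1,2).$$

*Then algorithm 5.1 is well defined, and*

$$\|x_{k+1}-x^+\|\le C\max\big\{\|x_k-x^+\|^\gamma,\ |\log\delta|^{-s}\big\},\tag{34}$$

*where the second entry is zero if $\delta=0$. If $\delta>0$, then*

$$\|x_k-x^+\|_\sigma\le C|\log\delta|^{-(s-\sigma)}\quad(0\le\sigma<s)\qquad\text{for all }k\ge\frac{\log\big(s\log\log(1/\delta)\big)}{\log\gamma}.$$

*No reconstruction method has a better worst-case order in $\delta$ on an $H^s$ ball.*

**Proof.** Put $E=\max\{1,2\Delta\}$, and suppose that $\|h_k\|\le\varepsilon_1$ for a small constant $\varepsilon_1$. Then $x_k$ is $E$-close. The next iterate exists by weak compactness and is unique by lemma 2.4. The case $h_k=0$, $\delta=0$ is trivial. Otherwise set

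$$M=\min\big\{c_3\|h_k\|^{-\gamma/s},\ |\log\delta|\big\}.$$

By the definition of $\gamma$,

$$M^{s+1+d/2}\|h_k\|^2\le c_3^{\,s+1+d/2}.\tag{35}$$

We choose $c_3$ small first, then $\varepsilon_1$, and then $\varepsilon$. This ensures $M\ge M_*$. Since $\gamma<2<s-d/2$, it also ensures

$$M\|h_k\|_\infty\le C\|h_k\|^{(s-d/2-\gamma)/s}\le1.$$

By lemma 2.3 and (35),

$$y-F(x_k)=T_k(h_k+v)+\varrho,\qquad\|v\|_s\le\Delta/2,\qquad\|\varrho\|\le e^{-M}.$$

The point $x^++v$ is therefore feasible, and its objective value is at most $\delta+e^{-M}\le2e^{-M}$. Hence $\xi=x_{k+1}-x_k$ satisfies

$$\|y-F(x_k)-T_k\xi\|\le3e^{-M},\qquad\|\xi\|_s\le E.$$

Lemma 2.5 and (35) give $\|h_{k+1}\|\le CM^{-s}$, which is (34). In particular $\|h_{k+1}\|\le\varepsilon_1$, and the induction continues.

With $C$ from (34), put $\eta_k=C^{1/(\gamma-1)}\|h_k\|$. Then $\eta_{k+1}\le\max\{\eta_k^\gamma,C'|\log\delta|^{-s}\}$. For small $\varepsilon$ we have $\eta_0\le1/e$ and $C'|\log\delta|^{-s}\le1$, so

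$$\eta_k\le\max\big\{\exp(-\gamma^k),\ C'|\log\delta|^{-s}\big\}.$$

This gives the stated bound for $\sigma=0$. Interpolation with $\|h_k\|_s\le E$ gives the other values of $\sigma$.

Finally, take $m$ to be a large multiple of $|\log\delta|$ in lemma 4.1(b). The two bodies $\bar x\pm h$ have data within $\delta$ of each other, and their distance in $H^\sigma$ is at least $c\epsilon m^{\sigma-s}$. Any method errs by at least half this distance on one of them. □

**Remark 5.3.** Algorithm 5.1 gains its speed by letting the residual rise. Apply it with exact data to a pair from lemma 4.1(b), with $m$ large. By (34), the first step has $L^2$ length at least $\|h_0\|/2$. Its linearized residual is at most $\rho_0$, so (8) gives $\rho_1\ge c\|h_0\|^2-\rho_0$. The residual thus jumps from $O(e^{-cm})$ to at least $c\epsilon^2m^{-2s}$, while the error falls superlinearly. Every ratio test would reject this step.

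## 6. Conclusion

For star-shaped inverse gravimetry, the standard trust region method is locally a regularization in $H^\sigma$, $\sigma<s-1$, without the tangential cone condition or the $q$-condition. Its worst-case iteration exponent is exactly $2/3$. No radius rule lowers this exponent, whereas the same kind of subproblem without the ratio test reaches the optimal accuracy in a triply logarithmic number of steps, given a norm bound for the solution.

These results concern the undiscretized problems. Theorem 3.2 does not address convergence in $H^s$ itself, the choice $\tau_0=0$, or unbounded radii. For the test problem (7) we have proved only the worst-case lower bound and the failure of (4). Methods based on the exact Hessian or on second-order corrections need not satisfy (26), and their complexity on these problems remains to be determined.

## References

[1] Bellavia S, Morini B and Riccietti E 2016 On an adaptive regularization for ill-posed nonlinear systems and its trust-region implementation *Comput. Optim. Appl.* **64** 1–30

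[2] Deuflhard P 2004 *Newton Methods for Nonlinear Problems* (Berlin: Springer)

[3] Deuflhard P, Engl H W and Scherzer O 1998 A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions *Inverse Problems* **14** 1081–106

[4] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[5] Garofalo N and Lin F-H 1986 Monotonicity properties of variational integrals, $A_p$ weights and unique continuation *Indiana Univ. Math. J.* **35** 245–68

[6] Hanke M 1997 A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems *Inverse Problems* **13** 79–95

[7] Hettlich F and Rundell W 1996 Iterative methods for the reconstruction of an inverse potential problem *Inverse Problems* **12** 251–66

[8] Hohage T 1997 Logarithmic convergence rates of the iteratively regularized Gauss–Newton method for an inverse potential and an inverse scattering problem *Inverse Problems* **13** 1279–99

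[9] Isakov V 1990 *Inverse Source Problems* (Providence, RI: American Mathematical Society)

[10] Jin Q 2012 On the order optimality of the regularization via inexact Newton iterations *Numer. Math.* **121** 237–60

[11] Kaltenbacher B 2022 Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance arXiv:2209.12596

[12] Kaltenbacher B, Klassen A and Previatti de Souza M L 2019 The Ivanov regularized Gauss–Newton method in Banach space with an a posteriori choice of the regularization radius arXiv:1910.01811

[13] Mandache N 2001 Exponential instability in an inverse problem for the Schrödinger equation *Inverse Problems* **17** 1435–44

[14] Moser J 1966 A rapidly convergent iteration method and non-linear partial differential equations I *Ann. Scuola Norm. Sup. Pisa* **20** 265–315

[15] Transtrum M K, Machta B B and Sethna J P 2011 Geometry of nonlinear least squares with applications to sloppy models and optimization *Phys. Rev. E* **83** 036701

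[16] Vogel C R 1990 A constrained least-squares regularization method for nonlinear ill-posed problems *SIAM J. Control Optim.* **28** 34–49

[17] Wang Y and Yuan Y 2005 Convergence and regularity of trust region methods for nonlinear ill-posed inverse problems *Inverse Problems* **21** 821–38
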